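# A quasi-polynomial relaxation of the matchable set polytope that is exact for all ±1 objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the matchable set polytope of any graph on $n$ vertices has a relaxation of extension complexity $n^{O(\log n)}$ that gives the exact optimum for every objective with coefficients $\pm1$. Thus one small linear system yields the matching numbers of all induced subgraphs. For the matching polytope, exactness for $\pm1$ objectives requires exponential size. We also obtain a relaxation of size $n^{O(d+\log n)}$ that gives the value in the min–max theorem of Cunningham and Green-Krótki at every point with at most $d$ fractional coordinates. These are existence results, and the relaxations need not equal the polytope.

*Keywords:* Matching; Matchable set; Extended formulation; Nonnegative rank; Tutte–Berge formula

## 1. Introduction

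Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. A set $T\subseteq V$ is *matchable* if the induced subgraph $G[T]$ has a perfect matching. The *matchable set polytope* $Q$ is the convex hull of the incidence vectors $\chi^T$ of these sets. We write $x(S)$ for $\sum_{v\in S}x_v$, $\delta(S)$ for the set of edges with exactly one end in $S$, $\gamma(S)$ for the set with both ends in $S$, and $\nu$ for the matching number. Distances are measured in the $\ell_1$ norm.

**Theorem 1.1** (Balas and Pulleyblank, 1989). *$Q$ consists of the points $x\in[0,1]^V$ such that*
$$x(A_1\cup\dots\cup A_k)-x(B)\le\sum_{i=1}^k(|A_i|-1)\tag{1.1}$$
*whenever $B\subseteq V$ and $A_1,\dots,A_k$ are vertex-sets of distinct odd components of $G-B$.*

**Theorem 1.2** (Cunningham and Green-Krótki, 1994). *For $x\in[0,1]^V$, the largest violation by $x$ of an inequality (1.1) equals*
$$\min\,(x(V)-y(V):\ y\le x,\ y\in Q).\tag{1.2}$$

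At $x=\chi^X$ the minimum is $|X|-2\nu(G[X])$, and Theorem 1.2 becomes the Tutte–Berge formula for $G[X]$. Cunningham and Green-Krótki solve (1.2) by working in the matching polytope $P$, of which $Q$ is a linear image.

Define the *size* (extension complexity) of a polytope to be the least number of inequalities in a linear system, with extra variables and equations allowed, that projects onto it. Rothvoss (2017) proved that $P$ can have size $2^{\Omega(n)}$. We ask whether a linear system that solves (1.2) at all $0,1$ points, and so contains the Tutte–Berge formulas of all induced subgraphs at once, must also be exponentially large. It need not be.

**Theorem 1.3.** *For every graph $G$ there is a polytope $R$ of size $n^{O(\log n)}$, with $Q\subseteq R\subseteq[0,1]^V$, such that for every $X\subseteq V$,*
$$\max\,(x(X)-x(V\setminus X):\ x\in R)=2\nu(G[X]).$$
*That is, $R$ and $Q$ have the same optimum for every objective in $\{-1,1\}^V$.*

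The analogous statement for $P$ is false. In $K_n$, $n$ even, take an odd set $U$ and give weight $-1$ to the edges of $\delta(U)$ and $+1$ to the others. A perfect matching $M$ falls short of the optimum by $2|M\cap\delta(U)|-1$. By Braun and Pokutta (2015, Theorem 3.1 with $\varepsilon=\frac12$), this matrix has nonnegative rank $2^{\Omega(n)}$. So every relaxation of $P$ that is exact for these objectives has exponential size.

We know of no published subexponential bound for Theorem 1.3 in general graphs. For bipartite graphs $Q$ itself has polynomial size (Balas and Pulleyblank, 1983). Ventura and Eisenbrand (2003) give a compact formulation of the cone at any one vertex of the perfect matching polytope.

Closest in spirit are the polynomial-size programs of Avis et al. (2019), which decide whether a graph has a perfect matching by simulating an algorithm. There a $\pm1$ objective fixes the input, and the answer appears in an extra variable carrying a small weight. Those programs admit every $0,1$ input as a feasible point. In contrast, $R$ must keep each $0,1$ point at its full distance from $Q$: since $\|y-\chi^X\|=|X|-y(X)+y(V\setminus X)$ on the cube, Theorem 1.3 says that
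$$\operatorname{dist}(\chi^X,R)=\operatorname{dist}(\chi^X,Q)=|X|-2\nu(G[X]).\tag{1.3}$$

We derive two consequences.

**Theorem 1.4.** *For every $G$ and $0\le d\le n$ there is a polytope $R_d\supseteq Q$ of size $n^{O(d+\log n)}$ with the following property. If $x\in[0,1]^V$ has at most $d$ fractional coordinates, then replacing $Q$ by $R_d$ does not change the minimum (1.2).*

**Proof.** Let $R_d$ be the intersection, over all $d$-subsets $J$ of $V$, of the convex hull of the points of $R$ that are integral on $J$. Each hull is that of $2^d$ faces of $R$, so the size bound follows from the disjunctive formulation of Balas (1985).

Let $J$ contain the fractional coordinates of $x$. Write $y\in R_d$ as a convex combination $\sum\mu_jy^j$ of points of $R$ integral on $J$. Let $x^j$ be the $0,1$ point agreeing with $y^j$ on $J$ and with $x$ elsewhere. By convexity and (1.3),
$$\operatorname{dist}(x,Q)\le\Big\|x-\sum\mu_jx^j\Big\|+\sum\mu_j\|x^j-y^j\|=\|x-y\|.$$
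The inequalities (1.1) have coefficients $0,\pm1$, so their largest violation is at most $\operatorname{dist}(x,Q)$. If $y\le x$, then $\|x-y\|=x(V)-y(V)$. Now apply Theorem 1.2 and $Q\subseteq R_d$. □

**Corollary 1.5.** *For even $n$ there is a polytope of size $n^{O(\log n)}$ that contains the edge-incidence vectors of all graphs on $\{1,\dots,n\}$ having a perfect matching, and whose distance from the vector of every graph $H$ on these vertices is exactly $n/2-\nu(H)$.*

**Proof.** Obtain $G$ from $K_n$ by subdividing each edge twice. For an edge vector $z$, let $x(z)$ be $1$ on the old vertices and $z_e$ on the two new vertices of $e$. Take the polytope $\{z:x(z)\in R\}$.

The double subdivision of $H$ has matching number $|E(H)|+\nu(H)$. Hence the required vectors lie in the polytope, and (1.3) gives $2\|z-\chi^{E(H)}\|\ge n-2\nu(H)$ for each of its points $z$. Equality is attained by adding $n/2-\nu(H)$ edges to $H$. □

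The convex hull of the graphs in Corollary 1.5 has exponential size, since the perfect matching polytope is one of its faces.

To prove Theorem 1.3 we introduce artificial edge costs. They attach a canonical shrinking family both to an inequality and to a matchable set. The slack then splits into nonnegative terms, one for each odd cycle of the two families. Evaluating a term requires knowing which sets the families have in common, and we test this with fingerprints. The errors of the test leave a small additive loss, which is removed in Section 5.

## 2. Sufficient conditions for small nonnegative rank

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use two standard consequences of the Gallai–Edmonds theorem; see Lovász and Plummer (1986).

(2.1a) Every graph $H$ has a set $B_0$ such that the components of $H-B_0$ are all factor-critical and number $|B_0|+|V(H)|-2\nu(H)$.

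(2.1b) Let $D$ be a component of the subgraph of $H$ induced by the vertices missed by some maximum matching. Every maximum matching of $H$ matches all but one vertex of $D$ within $D$.

Define a matrix $s$ as follows. It has a row for each $B\subseteq V$ such that all components $A_1,\dots,A_k$ of $G-B$ are factor-critical. We put $A=V\setminus B$. It has a column for each matchable set $T$. The entry is the slack of $\chi^T$ in (1.1), namely
$$s(B,T)=|A\mathbin\triangle T|-k.$$

**Theorem 2.1.** *The matrix $s$ has nonnegative rank $n^{O(\log n)}$.*

Theorem 1.3 follows by the argument of Yannakakis (1991). Write $s(B,T)=a_B\cdot b_T$ with nonnegative vectors of length $n^{O(\log n)}$. Let $R$ be the set of $x\in[0,1]^V$ for which some $b\ge0$ satisfies
$$|A|-k-x(A)+x(B)=a_B\cdot b\qquad\text{for all rows }B.$$
Then $R$ contains $Q$ and has the stated size. Given $X$, apply (2.1a) to $G[X]$ and take the row $B=B_0\cup(V\setminus X)$. For $x\in R$,
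$$x(X)-x(V\setminus X)=x(A)-x(B)+2x(B_0)\le|A|-k+2|B_0|=2\nu(G[X]).$$
The vertex-set of a maximum matching of $G[X]$ attains this bound.

The rest of the paper proves Theorem 2.1. For matrices with these rows and columns, $F\succeq F'$ means that $F-F'$ is a sum of $n^{O(\log n)}$ nonnegative matrices of rank one. Numbers stand for constant matrices, and products are taken entrywise. We also use the relation on a *rectangle*, that is, on a submatrix.

Imagine that Alice knows the row and Bob the column. A deterministic protocol between them is *short* if it exchanges $O(\log^2n)$ bits. Its transcripts partition the matrix into $n^{O(\log n)}$ rectangles. This gives two rules.

(2.2a) The property $F\succeq0$ is preserved by sums of $n^{O(\log n)}$ terms, by products of two terms, and by multiplication by a nonnegative function of the column.

(2.2b) If $F\succeq0$ on each rectangle of a short protocol, then $F\succeq0$. In particular, a nonnegative matrix computed by a short protocol is $\succeq0$.

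We nest these rules only to bounded depth, so all implied constants are absolute.

Let $m=O(\log n)$, and let $\pi=n^{O(1)}$ be a prime. For $\sigma\subseteq\{0,1\}^m$, let $h_\sigma$ be the multilinear polynomial over $\mathbb F_\pi$ that agrees on $\{0,1\}^m$ with the indicator of $\sigma$. We call $h_\sigma(r)$ the *fingerprint* of $\sigma$ at the *seed* $r\in\mathbb F_\pi^m$.

Restricting such polynomials to lines is a standard device (Beaver and Feigenbaum, 1990). For earlier uses of hashing and randomized protocols in extended formulations, see Kaibel et al. (2012) and Faenza et al. (2015). We need the usual error bound to hold in the strong sense of $\succeq$.

**Lemma 2.2.** *Suppose that Alice holds $\sigma$ and Bob holds $\sigma'$.*

*(a) Given a seed at which the fingerprints differ, a short protocol finds an element of $\sigma\mathbin\triangle\sigma'$.*

*(b) Fix $a\in\{0,1\}^m$. Let $\phi_r$ indicate that $a\in\sigma\mathbin\triangle\sigma'$ and $h_\sigma(r)=h_{\sigma'}(r)$. Then $\pi^{-m}\sum_r\phi_r\preceq m/(\pi-1)$.*

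**Proof.** (a) The polynomial $h_\sigma-h_{\sigma'}$ is affine in each variable. So it stays nonzero when the first coordinate of the seed is replaced by a suitable one of $0,1$. The players find this value with $O(\log n)$ bits, and continue with the other coordinates.

(b) We have $\phi_a=0$. The remaining seeds are partitioned by the $(\pi^m-1)/(\pi-1)$ lines through $a$. For one line, the players exchange the restrictions of their polynomials, which have degree at most $m$. This short protocol computes the sum of $\phi_r$ over the line. The sum is at most $m$, because the restrictions differ whenever $a\in\sigma\mathbin\triangle\sigma'$. Apply (2.2b) and add over the lines. □

## 3. Canonical shrinking families

Let $H$ be a factor-critical graph with positive integer edge costs $c$. Let $N_v$ be a cheapest perfect matching of $H-v$, and let $f(v)$ be its cost. The *level* of an edge $e=uv$ is
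$$\lambda(e)=c_e+f(u)+f(v).$$
A *cluster* is the vertex-set of a component of $(V(H),\{e:\lambda(e)\le\ell\})$ for some real $\ell$. The clusters form a nested family containing $V(H)$ and all singletons, so we may speak of parents and children. This way of obtaining blossoms is due to Cygan et al. (2015). We prove the form of it that we need.

Call the costs *generic* if the following two conditions hold.

(3.1a) Every $N_v$ is unique.

Under (3.1a), $N_u\mathbin\triangle N_v$ is a single path from $u$ to $v$, since an alternating cycle could be exchanged between the two matchings. If $e=uv$ is an edge, this path and $e$ form an odd cycle $Z(e)$.

(3.1b) For every edge $e$, all edges of level $\lambda(e)$ lie on $Z(e)$.

The next lemma is a variant of the isolation lemma of Mulmuley et al. (1987).

**Lemma 3.1.** *Let each cost be a fixed nonnegative integer plus an independent uniform element of $\{1,\dots,W\}$. The costs fail to be generic with probability at most $(|V(H)||E(H)|+2|E(H)|^2)/W$.*

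**Proof.** Fix an edge $e'$ and all other costs. For each $v$, at most one value of $c_{e'}$ allows two cheapest perfect matchings of $H-v$ that differ on $e'$. This accounts for (3.1a).

For $e=uv\ne e'$, the difference $\lambda(e)-\lambda(e')$ is a concave function of $c_{e'}$, since $\lambda(e')$ is $c_{e'}$ plus a constant. Suppose that (3.1a) holds and $e'\notin Z(e)$. Then $e'$ is in both or neither of $N_u,N_v$, so the function has derivative $\pm1$. A concave function has at most two zeros at which it has a nonzero derivative. □

**Lemma 3.2.** *Let the costs be generic, and let $S$ be a non-singleton cluster that first appears at level $\ell$. The edges of level $\ell$ joining different children of $S$ form, when the children are shrunk, an odd cycle $C(S)$ through all of them.*

**Proof.** We use induction on the level, and prove at the same time that every cluster $S$ has the following property.

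(3.2) $N_x\cap\delta(S)$ is empty for $x\in S$, and consists of one edge for $x\notin S$.

Singletons satisfy (3.2). Suppose that the components formed by the edges of level below $\ell$ satisfy it, and that an edge $e=uv$ of level $\ell$ joins two of them. Shrink these components. The surviving edges of $Z(e)$ form a closed trail. By (3.2), each component meets at most two of them, and apart from $e$ they alternate between $N_v$ and $N_u$. So they form an odd cycle $C$.

Let $e'=u'v'$ be an edge of $C$. Extend the perfect matchings of $Z(e)-u'$ and $Z(e)-v'$ by $N_u\cap N_v$. The costs of the two resulting matchings and of $e'$ add up to $\ell$. Since $\lambda(e')\ge\ell$, these matchings are $N_{u'}$ and $N_{v'}$. Thus $\lambda(e')=\ell$ and $Z(e')=Z(e)$. By (3.1b), the only new cluster at level $\ell$ is the union $S$ of the components on $C$, and $C(S)=C$.

It remains to check (3.2) for $S$. We use the following observation. If $x,x'$ lie in a set $U$ and both $N_x,N_{x'}$ avoid $\delta(U)$, then the two matchings agree outside $\gamma(U)$, because their difference is a path.

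The matching $N_u$ avoids $\delta(S)$, since every edge of $N_u$ leaving a child lies on $C$. The same holds for $N_{u'}$, for any end $u'$ of an edge of $C$. Every child contains such an end. So the observation, applied to the children, shows that $N_x$ avoids $\delta(S)$ for all $x\in S$.

For $x\notin S$, follow the path $N_x\mathbin\triangle N_u$ from $x$ to its first vertex $z$ in $S$. As $N_z$ and $N_u$ agree outside $\gamma(S)$, this subpath lies in $N_x\mathbin\triangle N_z$, and hence is all of it. It has one edge in $\delta(S)$, and therefore so does $N_x$. □

Let $\alpha(S)$ be the level of the edges of $C(S)$, and put $\alpha(\{v\})=2f(v)$. Define the *radius* of $u\in S$, and the *dual value* of a cluster $S$ with parent $S^+$, by
$$\rho(u,S)=\alpha(S)-2f(u),\qquad y(S)=\alpha(S^+)-\alpha(S).$$
Then
$$\rho(u,\{u\})=0,\qquad \rho(u,S^+)=\rho(u,S)+y(S).\tag{3.3}$$

**Lemma 3.3.** *Let the costs be generic, let $e=u_1u_2$ be an edge, and let $S_1\ni u_1$ and $S_2\ni u_2$ be disjoint clusters. Then*
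$$\sum_{j=1}^2\big(\rho(u_j,S_j)+y(S_j)\big)\le2c_e.$$
*Equality holds if and only if $S_1,S_2$ have the same parent and $e$ lies on its cycle.*

**Proof.** The left side minus the right side is $\alpha(S_1^+)+\alpha(S_2^+)-2\lambda(e)$. Also, $\alpha(S_j^+)$ is the least level of an edge in $\delta(S_j)$. Now use Lemma 3.2. □

## 4. Comparing two shrinking families

Alice will use the factor-critical graphs $G[A_i]$. Bob will use $n+1$ graphs built with two new vertices $p,q$. Only the first of them is needed for an approximate factorization.

Fix a perfect matching $M$ of $G[T]$. For $b\in V$, let $T_b$ be $T\cup\{b\}$ if $b\notin T$, and otherwise let it be $T$ with the $M$-mate of $b$ removed. Bob's graphs are as follows.

- $K_0$ is $G[T]$ together with $q$, which is joined to every vertex of $T$.
- $K_b$ is $G[T_b]$ together with $p$ and $q$. Here $q$ is joined to every vertex of $T_b$, and $p$ is joined to $b$ and $q$.

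These graphs are factor-critical, because $T$ and $T_b\setminus\{b\}$ are matchable.

Give costs from $\{1,\dots,W\}$ to the edges of $G$ and to all possible edges at $p$ and $q$. Put $L=n+3$ and $\Gamma=LW$. In $K_b$, add a surcharge of $3\Gamma$ to $qb$ and of $6\Gamma$ to every other edge from $q$ to $T_b$.

By Lemma 3.1 we can choose $W=n^{O(1)}$ so that, for any one row or column, random costs are generic on all its graphs with probability at least $3/4$. There are at most $2^{n+1}$ rows and columns. By the Chernoff bound, there is a list of $O(n)$ cost vectors such that each row and each column is suited by more than half of them.

The players repeatedly halve this list, keeping a part in which their two counts of suitable vectors add up to more than its length. This short protocol finds a vector that suits both. By (2.2b) we may work on one of its rectangles. *From now on the costs are fixed, and generic on all the graphs.*

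Fix an order of the edges. The *name* of a non-singleton cluster is the first edge of its cycle, and the name of $\{v\}$ is $v$. An edge lies on at most one cycle $C(S)$ of a given graph, so names identify clusters within a graph. The *record* of a cluster is
$$\sigma(S)=\{(u,\rho(u,S)):u\in S\}.$$
There are only $n^{O(1)}$ possible pairs. We encode them in $\{0,1\}^m$, and speak of the fingerprint of a cluster.

For the rest of this section, fix a seed $r$ and let $K$ be one of Bob's graphs. A cluster $S$ of Alice and a cluster $S'\ne V(K)$ of $K$ are *twins* if they have the same name and the same fingerprint at $r$. In particular, a singleton has a twin exactly when its vertex is in $A\cap V(K)$.

A *fault* consists of the name of two twins and a pair lying in exactly one of their records. Let $F_r$ be the number of faults. It is a sum of $n^{O(1)}$ indicators, each computed by a short protocol. Hence $F_r\succeq0$, and $F_r\succeq1$ on any rectangle on which a specified fault occurs.

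Put $y(A_i)=+\infty$. For a cluster $S$ of either player, define
$$t(S)=\begin{cases}\operatorname{sign}\,(y(S)-y(S'))&\text{if $S$ has a twin $S'$,}\\ 1&\text{if $S$ has no twin.}\end{cases}$$
For a non-singleton cluster $S$, let $g(S)$ be the sum of $t$ over its children, reduced by $1$ if $S$ has no twin.

Twins have opposite values of $t$. So the sum of $t$ over all clusters of both players is the number of clusters without twins. The $k+1$ maximal clusters have $t=1$, and the singletons without twins number $|A\mathbin\triangle V(K)|$. Therefore
$$\sum_Sg(S)=|A\mathbin\triangle V(K)|-k-1=:s_K,\tag{4.1}$$
where the sum is over the non-singleton clusters of both players. Notice that $s_{K_0}=s$.

**Lemma 4.1.** *Let $e=u_1u_2$ lie on the cycle of a cluster of either player, joining its children $S_1\ni u_1$ and $S_2\ni u_2$. A short protocol reaches one of these outcomes:*

*(i) it finds a fault;*

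*(ii) it finds that $t(S_1)=1$ or $t(S_2)=1$;*

*(iii) $t(S_1)=t(S_2)=0$, and $e$ lies on a cycle of the other player, where the children it joins are the twins $S_1'\ni u_1$ and $S_2'\ni u_2$.*

**Proof.** The players compute $t(S_1)$ and $t(S_2)$. Unless (ii) holds, each $S_j$ has a twin $S_j'$ with $y(S_j)\le y(S_j')$. They compare the records of these twins at $u_1$ and $u_2$. If no fault appears, then $S_j'$ contains $u_j$ with the same radius as in $S_j$, and does not contain the other end of $e$.

Both ends of $e$ are now in $A\cap V(K)$. Thus $e$ is an edge of $G$, and belongs with the same cost to $K$ and to one $G[A_i]$. The twins $S_1',S_2'$ are disjoint, since neither contains the other. Lemma 3.3, applied in both graphs, gives
$$2c_e=\sum_j\big(\rho(u_j,S_j)+y(S_j)\big)\le\sum_j\big(\rho(u_j,S_j')+y(S_j')\big)\le2c_e.$$
Equality holds throughout, which is (iii). □

We call this protocol *inspecting* $e$.

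**Lemma 4.2.** *If a non-singleton cluster $S$ of either player has no twin, then a short protocol finds a fault or a child of $S$ with $t=1$.*

**Proof.** We inspect a bounded number of edges of $C(S)$, and stop as soon as (i) or (ii) occurs. First inspect the name $e_0$ of $S$. Outcome (iii) gives a cluster $S'$ of the other player with $e_0\in C(S')$.

*Claim: the players can finish if they know an edge lying on exactly one of $C(S)$ and $C(S')$.*

They search by bisection between $e_0$ and that edge, along the cycle containing it. This gives consecutive edges $e_1,e_2$ of that cycle such that $e_1$ is on both cycles and $e_2$ is not. Let $w$ be the end of $e_1$ in the child where $e_1$ and $e_2$ meet. Let $S_1$ be the child of $S$ containing $w$, and inspect the two edges of $C(S)$ at $S_1$. One of them is $e_1$.

If both inspections give (iii), then both edges lie on the cycle of the parent of the twin of $S_1$. This cycle contains $e_1$, so it is $C(S')$. The two cycles therefore have the same two edges at the children containing $w$, contrary to the choice of $e_2$. This proves the claim.

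If the name of $S'$ is not $e_0$, then it precedes $e_0$ and so is not on $C(S)$. The claim applies.

Otherwise $S$ and $S'$ have the same name but are not twins. Either their fingerprints differ, or one of them is $V(K)$ and contains $q$, which the other does not. In both cases the players can find a pair $(u,\rho)$ lying in exactly one of the two records, using Lemma 2.2(a) in the first case.

The owner of that record takes the child $U$ containing $u$, and announces a cycle edge with an end in $U$. If this edge is not on both cycles, the claim applies. If it is, inspect it. Outcome (iii) shows that $U$ has a twin $U'$, which is a child of the other cluster, and that $y(U)=y(U')$. If $(u,\rho(u,U))$ were in $\sigma(U')$, then by (3.3) the pair $(u,\rho)$ would be in both $\sigma(S)$ and $\sigma(S')$. So we have found a fault. □

**Theorem 4.3.** *We have $s_K+2L^2F_r\succeq0$. Moreover, $s_K+2L^2F_r\succeq1$ on any rectangle on which one of the following holds:*

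*(a) a specified fault occurs;*

*(b) a specified cluster has a twin, and a specified child of it has $t=1$;*

*(c) a specified cluster has exactly three children, all with $t=1$.*

**Proof.** By Lemma 4.1, consecutive children on a cycle satisfy
$$t(S_1)+t(S_2)+2F_r\succeq0.\tag{4.2}$$
Each cycle has fewer than $L$ edges. We show that $g(S)+LF_r\succeq0$ for each non-singleton cluster $S$.

If $S$ has a twin, take half the sum of (4.2) around $C(S)$. If it has none, run the protocol of Lemma 4.2. When that finds a fault, take the same half-sum and add $F_r\succeq1$. When it finds a child with $t=1$, pair off the other children along the odd cycle and add (4.2) over the pairs.

There are at most $L$ non-singleton clusters. Each player numbers his or her own, and we add the resulting inequalities, reading absent terms as zero. By (4.1), $s_K+L^2F_r\succeq0$. This gives the first assertion, and also case (a).

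In case (b), the same pairing gives $g(S)+LF_r\succeq1$ for the specified cluster. In case (c), a short protocol computes $g(S)$, which is at least $2$. □

## 5. The factorization

Put $\varepsilon=1/(8n)$. Let $\Omega$, which depends only on the column, be the set of seeds at which any two distinct records of clusters in Bob's $n+1$ graphs have distinct fingerprints. There are only $n^{O(1)}$ possible faults and $n^{O(1)}$ pairs of such records. By Lemma 2.2(b), and the probability bound that it implies, we can choose $\pi=n^{O(1)}$ so that
$$|\Omega|\ge\tfrac12\pi^m\qquad\text{and}\qquad 2L^2\pi^{-m}\sum_rF_r\preceq\tfrac12\varepsilon\quad\text{for each }K.\tag{5.1}$$
Averaging Theorem 4.3 for $K_0$ over all seeds gives
$$s+\varepsilon\succeq0.\tag{5.2}$$

To remove $\varepsilon$, we show that a fault at a seed in $\Omega$ certifies positive slack. This is the purpose of the graphs $K_b$.

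Let $D_b$ be the vertex-set of the component containing $b$ in the subgraph of $G$ induced by
$$Y_b=\{v\in T_b:\ T_b\setminus\{v\}\text{ is matchable}\}.$$

**Lemma 5.1.** *The sets $D_b$, $b\in V$, are distinct. In $K_b$, the sets $D_b,\{p\},\{q\}$ are the three children of a cluster, and $y(D_b)>\Gamma$. Every finite dual value of Alice is at most $\Gamma$.*

**Proof.** The edges of $M$ inside $T_b$ form a maximum matching of $G[T_b]$ that misses $b$. By (2.1b), the mate of any $b'\in D_b\setminus\{b\}$ lies in $D_b$. That mate is not in $T_{b'}$, so $D_{b'}\ne D_b$.

Apart from surcharges, every level and every value $2f(v)$ lies in $[0,\Gamma]$. This proves the last assertion.

In $K_b$, the matching $N_v$ pays no surcharge if $v\in Y_b\cup\{q\}$. It pays $3\Gamma$ if $v=p$. For any other $v$ it must use $pb$, and so pays $6\Gamma$. Hence the edges inside $Y_b$ have level at most $\Gamma$, the edges $pb,pq,qb$ have level in $[3\Gamma,4\Gamma]$, and all other edges have level at least $6\Gamma$.

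So $D_b$ is a cluster with $\alpha(D_b)\le\Gamma$. By Lemma 3.2, the triangle $pb,pq,qb$ is the cycle of its parent, and $y(D_b)\ge2\Gamma$. □

Call $b$ *active* if $b\in A\setminus T$, or if $b\in T$ and its mate is in $B$. There are exactly $|A\mathbin\triangle T|$ active vertices. For active $b$ we have $|A\mathbin\triangle T_b|=|A\mathbin\triangle T|-1$, and hence $s_{K_b}=s$. Say that two clusters are *told apart* on a rectangle if a specified pair lies in exactly one of their records.

**Lemma 5.2.** *We have $s\succeq\frac12$ on any rectangle on which a specified vertex $b$ is active and one of the following holds:*

*(a) $b\in B$;*

*(b) $b\in A_i$, and $A_i$ is told apart from $D_b$;*

*(c) $b\in A_i$, and a specified cluster $S\subseteq A_i$ of Alice either has no namesake in $K_b$ or is told apart from its namesake.*

**Proof.** Fix a seed $r$ and take $K=K_b$. We give a short protocol that reaches one of the three cases of Theorem 4.3.

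If $t(D_b)=1$, then case (c) of that theorem holds, since $\{p\}$ and $\{q\}$ have no twins. Otherwise $D_b$ has a twin with dual value greater than $\Gamma$, which must be some $A_j$. If $b\notin A_j$, the pair for $b$ in $\sigma(D_b)$ gives a fault. So assume that $b\in A_j$. Then hypothesis (a) is excluded, and $j=i$.

Under hypothesis (b) we have a fault. Under hypothesis (c) we have a fault if $S$ has a twin. If $S$ has no twin, bisect the chain of clusters from $S$ to $A_i$. This finds a cluster with a twin and a child of it without one, which is case (b) of the theorem.

Thus $s+2L^2F_r\succeq1$ on the rectangle, for every $r$. Average over $r$ and use (5.1). □

Let $r_0$ be the first seed in $\Omega$. Bob can announce it with $O(\log^2n)$ bits. Call an active vertex $b$ *settled* if it lies in some $A_i$, and $A_i$ and $D_b$ have the same fingerprint at $r_0$. By Lemma 5.1 and the definition of $\Omega$, at most one $D_b$ has the fingerprint of $A_i$. So $A_i$ contains at most one settled vertex, and a short protocol finds it or shows that there is none.

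Let $z_b$ indicate that $b$ is active but not settled. Let $w_i$ indicate that $A_i$ has no settled vertex, with $w_i=0$ for $i>k$. Counting active vertices gives
$$s=\sum_bz_b-\sum_iw_i.\tag{5.3}$$

**Lemma 5.3.** *For every $i$, $w_i(s-\varepsilon)\succeq0$.*

**Proof.** Lemma 2.2(a) and Lemma 5.2(a),(b) give $z_b(s-\frac12)\succeq0$. By (5.2), $(1-z_b)(s+\varepsilon)\succeq0$. Together these give $s+\varepsilon\succeq\frac12z_b$.

Also, (5.2) and (5.3) give $\sum_bz_b\succeq w_i-\varepsilon$. Summing over $b$, we obtain
$$ns\succeq\tfrac12w_i-(n+\tfrac12)\varepsilon\succeq\tfrac12w_i-\tfrac14.$$
Multiplying by $w_i$ yields $w_i(s-\frac1{4n})\succeq0$. □

**Lemma 5.4.** *Take $K=K_0$, and fix a seed $r$ and a possible fault. Let $\phi$ indicate that $r\in\Omega$ and that this fault occurs at $r$. Then $\phi\,(s-\varepsilon)\succeq0$.*

**Proof.** Suppose that $\phi=1$. Let the fault consist of the twins $S\subseteq A_i$ and $S'$, and the pair $a$. If $w_i=1$, use Lemma 5.3. Otherwise the players find the settled vertex $b\in A_i$. It suffices to reach hypothesis (c) of Lemma 5.2 for $S$.

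This is immediate if $S$ has no namesake in $K_b$. So let $S''$ be its namesake. If $\sigma(S'')=\sigma(S')$, which Bob can check alone, then $a$ tells $S$ and $S''$ apart. If not, then since $r\in\Omega$, the fingerprint of $S''$ at $r$ differs from that of $S'$, and hence from that of $S$. Lemma 2.2(a) now tells them apart. □

**Proof of Theorem 2.1.** Take $K=K_0$, and define
$$\Phi=\frac{2L^2}{|\Omega|}\sum_{r\in\Omega}F_r.$$
The uniform distribution on $\Omega$ depends only on the column, and gives each seed weight at most $2\pi^{-m}$. So $\Phi\succeq0$, and (5.1), Theorem 4.3 and Lemma 5.4 give, respectively,
$$\varepsilon-\Phi\succeq0,\qquad s+\Phi\succeq0,\qquad\Phi\,(s-\varepsilon)\succeq0.$$
Finally,
$$\varepsilon s=(\varepsilon-\Phi)(s+\Phi)+\Phi\,(s-\varepsilon)+\Phi^2.$$
Each term on the right is $\succeq0$ by (2.2a). Hence $s\succeq0$. □

The proof does not give a quasi-polynomial bound on the size of $Q$ itself. It treats inequalities (1.1) in which no coefficient is zero. If some vertices of $T$ lie outside $A\cup B$, the identity (4.1) counts them although the slack does not. Nor do we give an efficient way to write down $R$. It would be interesting to remove either restriction, or to replace $n^{O(\log n)}$ in Theorem 1.3 by a polynomial.
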